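# How Much Can Information Hurt in a Two-Controller LQG Game? A Sharp Horizon Threshold for Nearly Aligned Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the less informed of two controllers can lose by receiving all the information of the other, in a linear-quadratic-Gaussian (LQG) game with delayed, nested information. The price of information is its cost in the feedback Nash equilibrium with full sharing, divided by its cost in a linear equilibrium without it. We assume that the input weights are positive definite, that the players' weights agree within a factor $e^\delta$, and that the two input channels make an angle of at least $\theta$ in the stage Hessians of the centralized problem. Fix $\theta$, and let $\delta\to0$ with the horizon $N$ satisfying $\delta\ln N\to\tau>0$. If $\tau<\pi\theta$, the worst-case price over plants of all dimensions is $1+(1+o(1))\delta^2/\sin^2(\theta-\tau/\pi)$. If $\tau>\pi\theta$, it is at least doubly exponential in $1/\delta$. The state dimension has a threshold of order $1/\delta$. Below it, the price is at most $1+O(\delta^2)$ for every horizon. Above it, the price can grow exponentially in $N$ for a single stable plant whose first sensor is uninformative.

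**Index Terms.** Noncooperative game, asymmetric information structure, value of information, feedback Nash equilibrium, triangular truncation.

## I. Introduction

When two controllers share a plant and data flow between them in one direction only, a designer may consider adding the reverse link. With a common objective, the link cannot increase the optimal cost. Objectives rarely coincide exactly, so it matters how much of this guarantee survives a small disagreement.

### A. Related works

Equilibria of LQG games with asymmetric information have been constructed from common information [2] and from forward-backward recursions [3]. Li, Qi and Ding [1] study two controllers with one-step delayed measurements and one-way sharing. Their Theorem 2 asserts that full sharing never raises the equilibrium cost of the less informed controller.

Information is known to have no fixed sign in nonzero-sum games. Başar and Ho [4] gave early static examples of its counterintuitive effects, and further examples appear in [5], [6]. Quantitative results are fewer. Başar and Zhu [7] introduced a price of information. They bounded it for open-loop versus feedback play in scalar differential games with many players. Ferguson, Paccagnan and Marden [8] bounded the effect of informing players in coverage games through the price of anarchy, and our upper bound also passes through a comparison with the centralized optimum. For linear-quadratic games close to potential games, Varga [9] bounded the deviation of equilibrium trajectories. That bound assumes closeness of the equilibrium Riccati matrices, and its coefficient grows exponentially in time. We know of no earlier sharp bound in terms of the weights for games with vector state.

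Our method draws on a classical fact: triangular truncation of $N\times N$ matrices has norm of order $\ln N$ [10], with leading constant $1/\pi$ [11]. The same logarithm occurs in perturbations of Cholesky factors [12]. We also use a time-varying analogue of the bound on a system's gain by its Hankel singular values [13].

### B. Contribution

We use the model of [1] with positive definite input weights. The misalignment $\delta$ and the coupling angle $\theta$, defined in Section II, can both be computed without solving a game. The contributions are as follows.

(1) We prove an explicit upper bound on the price of information. For fixed $\theta$ and small $\delta$, it is $1+O(\delta^2)$ if $\delta\ln N$ stays a fixed distance below $\pi\theta$, or if the state dimension is at most $(1-\cos\theta)/(4\pi\delta)$.

(2) For every small $\delta$, we construct a stable plant with scalar inputs, $O(1/\delta)$ states and an uninformative first sensor. Its linear equilibria cost $O(N)$ under one-way sharing. Under full sharing, its feedback equilibrium has cost exponential in $N$.

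(3) We show that $\delta\ln N=\pi\theta$ is the exact threshold as $\delta\to0$, and find the leading term of the worst-case loss below it. For $\theta<\pi/2$, both conclusions persist under the controllability and observability assumptions of [1].

Section II sets up the problem, and Section III states the results. Section IV evaluates two instances, and Section V concludes. The longer proofs are in the Appendix.

**Notation.** We write $W_1\approx_\delta W_2$ if $e^{-\delta}W_1\preceq W_2\preceq e^\delta W_1$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\mathbb T$ is the unit circle. The transform of a finite sequence is $\hat u(z)=\sum_ku_kz^k$. The set
$$\mathcal E_\delta=\{\cos\Theta:\ |\operatorname{Im}\Theta|\le\delta/2\}$$
is the filled ellipse with real semi-axis $\cosh(\delta/2)$ and imaginary semi-axis $\sinh(\delta/2)$.

## II. Problem Formulation

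### A. System Model

The plant and sensors are
$$x_{k+1}=Ax_k+B_1u_k^1+B_2u_k^2+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,2,\tag{1}$$
with $x_k\in\mathbb R^n$. The initial state has mean $\mu$ and covariance $\Sigma_0$. The noises are centered, with covariances $Q_w\succeq0$ and $Q_{v^i}\succ0$. The initial state and all noises are independent and Gaussian.

Put $u_k=(u_k^1,u_k^2)$ and $B=[B_1,B_2]$. Let $\mathcal U_i$ be the subspace of joint inputs in which only player $i$ acts. Player $i$ minimizes
$$J^i=\mathbb E\Big[\sum_{k=0}^N\big(x_k^\top Q_ix_k+u_k^\top\Gamma_iu_k\big)+x_{N+1}^\top P_{N+1}^ix_{N+1}\Big],\tag{2}$$
where $Q_i,P^i_{N+1}\succeq0$ and $\Gamma_i=\operatorname{diag}(S_i,R_i)\succ0$.

Let $P_k^*$ be the Riccati matrices of the centralized problem, in which both inputs minimize $J^1$. Put $H_k^*=\Gamma_1+B^\top P^*_{k+1}B$.

**Definition 1.** The game is *$\delta$-aligned* if $Q_1\approx_\delta Q_2$, $\Gamma_1\approx_\delta\Gamma_2$ and $P^1_{N+1}\approx_\delta P^2_{N+1}$. It has *coupling angle at least* $\theta\in(0,\pi/2]$ if
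$$|a^\top H_k^*b|\le\cos\theta\,(a^\top H_k^*a)^{1/2}(b^\top H_k^*b)^{1/2}$$
for all $a\in\mathcal U_1$, $b\in\mathcal U_2$ and $0\le k\le N$.

For fixed weights and stabilizable $(A,B)$, the matrices $H_k^*\succeq\Gamma_1$ are uniformly bounded. One angle $\theta>0$ then serves for all horizons.

### B. Asymmetric and Symmetric Information Structures

Under *asymmetric* information, player $i$ uses square-integrable inputs adapted to $\mathcal F_k^i$, where
$$\mathcal F_k^1=\sigma\{y_j^1,u_j^1:j<k\},\qquad \mathcal F_k^2=\sigma\{y_j^1,u_j^1,y_j^2,u_j^2:j<k\}.$$
Under *symmetric* information, both players use $\mathcal F_k^2$.

The Kalman predictor $\hat x_k^2=\mathbb E[x_k\mid\mathcal F_k^2]$ satisfies $\hat x^2_{k+1}=A\hat x_k^2+Bu_k+\nu_k$. The white sequence $\nu_k$ and the error covariance $\Sigma_k^2$ do not depend on the strategies.

### C. The Game-theoretic Formulation

Under asymmetric information, we use the common-private form of [1]:
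$$\begin{aligned}
u_k^1&=K_k^1\hat x_k^1,\qquad u_k^2=K_k^2\hat x_k^1+L_k(\hat x_k^2-\hat x_k^1),\\
\hat x_{k+1}^1&=(A+B_2K_k^2)\hat x_k^1+B_1u_k^1+F_k(y_k^1-C_1\hat x_k^1),\qquad \hat x_0^1=\mu .
\end{aligned}\tag{3}$$
With $\Sigma_k^1=\operatorname{Cov}(x_k-\hat x_k^1)$, the gain
$$F_k=\big(A\Sigma_k^1+B_2L_k(\Sigma_k^1-\Sigma_k^2)\big)C_1^\top\big(C_1\Sigma_k^1C_1^\top+Q_{v^1}\big)^{-1}\tag{4}$$
makes $\hat x_k^1=\mathbb E[x_k\mid\mathcal F_k^1]$ when (3) is played. Such a pair is a *linear equilibrium* if each strategy is a best response to the other among all admissible strategies.

Under symmetric information, we use the *feedback equilibrium* $u_k=K_k\hat x_k^2$ given by backward induction [14, Ch. 6]:
$$\begin{aligned}
&a^\top\big(\Gamma_iK_k+B^\top P_{k+1}^i(A+BK_k)\big)=0\qquad(a\in\mathcal U_i,\ i=1,2),\\
&P_k^i=Q_i+K_k^\top\Gamma_iK_k+(A+BK_k)^\top P_{k+1}^i(A+BK_k).
\end{aligned}\tag{5}$$
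The game is *regular* if (5) determines $K_k$ uniquely at every step. We denote the resulting costs by $\hat J^i$. Then
$$\hat J^1=\mu^\top P_0^1\mu+\sum_{k=0}^N\operatorname{Tr}\big(P_{k+1}^1\operatorname{Cov}\nu_k+Q_1\Sigma_k^2\big)+\operatorname{Tr}\big(P^1_{N+1}\Sigma^2_{N+1}\big).\tag{6}$$
The centralized optimum $J^*$ is given by (6) with $P_k^*$ in place of $P_k^1$. Every admissible pair, under either information structure, has $J^1\ge J^*$.

**Problem 1.** Determine the worst-case price of information
$$\rho(\delta,\theta,N)=\sup\ \hat J^1/J^1 .$$
The supremum runs over regular $\delta$-aligned games of any dimensions, with horizon $N$ and coupling angle at least $\theta$, and over their linear equilibria with $J^1>0$.

**Remark 1.** For best-response equilibria, the assertion of [1, Theorem 2] would give $\rho\le1$. Its derivation identifies the Riccati matrices of the two information structures, and its step (P1) lets player 1 choose the common part of both inputs. We use the model of [1] but none of its equilibrium formulas. Theorem 3 and Proposition 1 show that $\rho\le1$ is false, also under the assumptions of [1].

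## III. Main Results

The loss from full sharing is controlled by the angle between the trajectories that the two players can produce by deviating. At a single stage, this angle is at least about $\theta$. We show that over $N$ stages it can shrink by about $(\delta/\pi)\ln N$, and by no more.

### A. Deviation trajectories and two estimates

Fix a starting time $k$. A *trajectory* is a noise-free solution of (1) from time $k$ on. Let $\langle\cdot,\cdot\rangle_i$ be the symmetric bilinear form of player $i$'s cost on trajectories, with seminorm $\|\cdot\|_i$.

Suppose $K_k,\dots,K_N$ solve (5). For $j\ge k$, let $t_j(a)$ be the trajectory with $x_k=0$, zero input before time $j$, $u_j=a$, and $u_l=K_lx_l$ for $l>j$. Then
$$\langle t_j(a),t_j(b)\rangle_i=a^\top H_j^ib,\qquad H_j^i=\Gamma_i+B^\top P_{j+1}^iB.\tag{7}$$
If a trajectory $\zeta$ obeys $u_l=K_lx_l$ for all $l\ge j$, then (5) gives
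$$\langle t_j(a),\zeta\rangle_i=a^\top\big(\Gamma_iK_j+B^\top P^i_{j+1}(A+BK_j)\big)x_j=0\qquad(a\in\mathcal U_i).\tag{8}$$
This makes the Gram matrices of deviations triangular. The next two lemmas bound their size in terms of the horizon and the state dimension, respectively.

**Lemma 1.** *Let $0<\delta\le1$. Let $f$ be a real polynomial of degree at most $N$ with $f(\mathbb T)\subset\mathcal E_\delta$ and $|f(0)|\le c<1$. If $\varphi=\arccos c-\frac\delta\pi\ln(9(N+1))$ is positive, then $|f(1)|\le\cos\varphi+\sinh(\delta/2)$.*

*Proof.* We may assume that $f$ is nonconstant, so it maps the open disc into the interior of $\mathcal E_\delta$. Write $f(0)=\cos a_0$ with $\arccos c\le a_0<\pi$. For $|\operatorname{Im}\Theta|<\delta/2$, set
$$\Phi(\cos\Theta)=\prod_{j\in\mathbb Z}\Big[\tanh\frac{\pi(\Theta-a_0+2\pi j)}{2\delta}\,\tanh\frac{\pi(\Theta+a_0+2\pi j)}{2\delta}\Big].$$
The product converges locally uniformly, has modulus below 1, and is even and $2\pi$-periodic in $\Theta$. Hence $\Phi$ is analytic inside $\mathcal E_\delta$, and $\Phi(f(0))=0$. The Schwarz lemma gives $|\Phi(f(r))|\le r$ for $0\le r<1$.

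Suppose $f(r)=\cos a$ with $0<a<a_0$. The numbers $|a\pm a_0+2\pi j|$ form four progressions of step $2\pi$, each starting at or above $a_0-a$. Since $\tanh x\ge1-2e^{-2x}$,
$$r\ge1-\frac{8e^{-\pi(a_0-a)/\delta}}{1-e^{-2\pi^2/\delta}}\ge1-9e^{-\pi(a_0-a)/\delta}.$$
For $r\le r_0=N/(N+1)$, this forces $a\ge\varphi$. By continuity, $f(r_0)\le\cos\varphi$.

Szegő's inequality [15, Ch. 14] states that a polynomial of degree at most $N$ satisfies $\max_{|z|\le1}|f'|\le N\max_{\mathbb T}|\operatorname{Im}f|$. Thus $|f(1)-f(r_0)|\le\sinh(\delta/2)$. The same argument applies to $-f$. ∎

**Lemma 2.** *Let $X$ be strictly block upper triangular. Suppose every corner $[X_{jl}]_{j\le m<l}$ has rank at most $n$ and norm at most $h$. Then $\|X\|\le2\pi nh$.*

*Proof.* Take unit block vectors $a,b$. Divide $(0,2)$ into consecutive intervals $I'_0,I_0,I'_1,I_1,\dots$ of lengths $|I_j|=|a_j|^2$ and $|I'_l|=|b_l|^2$. Put $\kappa=a_j^\top X_{jl}b_l/(|I_j||I'_l|)$ on each nonempty $I_j\times I'_l$, and $\kappa=0$ elsewhere. Then $\kappa(s,t)$ is supported on $s<t$, and
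$$a^\top Xb=\iint\kappa=\int_0^2\Big(\iint_{s<y<t}\frac{\kappa(s,t)}{t-s}\,ds\,dt\Big)dy .$$
On $(0,y)\times(y,2)$, the operator with kernel $\kappa$ is a corner of $X$ multiplied on both sides by contractions. Its trace norm is therefore at most $nh$. By Hilbert's inequality, the kernel $1/(t-s)$ has operator norm at most $\pi$ there. So the inner integral is at most $\pi nh$. ∎

### B. An upper bound on the price of information

**Theorem 1.** *Consider a $\delta$-aligned game with $0<\delta\le1$ and coupling angle at least $\theta$. Suppose $c=e^{\delta/2}(\cos\theta+e^{2\delta}-1)<1$, and put*
$$\varphi_N=\max\Big\{0,\ \arccos c-\frac\delta\pi\ln(9(N+1))\Big\},$$
$$\chi=e^{\delta/2}\min\Big\{\cos\varphi_N+2\sinh\frac\delta2,\ \ c+4\pi n\sinh\frac\delta2\Big\}.$$
*If $\chi^2\le1-2\delta$, then the game is regular and*
$$\hat J^1\le\Big(1-\frac{\delta^2}{1-\chi^2}\Big)^{-1}J^*.\tag{9}$$

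*Proof.* See Appendix A.

**Remark 2.** Since (9) compares with $J^*$, it also bounds the loss relative to any nonlinear strategy pair under asymmetric information. If $n\le(1-\cos\theta)/(4\pi\delta)$, then $\chi\le(1+\cos\theta)/2+O(\delta)$. For fixed $\theta$ and small $\delta$, the price is then at most $1+O(\delta^2)$, uniformly in $N$.

### C. A family of extremal games

Let $\alpha(z)=\sum_{j\ge0}a_jz^j$ have real coefficients and be analytic near the closed unit disc. Assume that $\alpha(\mathbb T)\subset\mathcal E_\delta$ and $a_0=\cos\theta$. Let $X$ be the upper triangular matrix with $X_{kl}=a_{l-k}$ for $0\le k\le l\le N$. With $g=\cosh\delta$, define
$$G_1=\begin{bmatrix}I&X\\X^\top&gI\end{bmatrix},\quad G_2=\begin{bmatrix}gI&X^\top\\X&I\end{bmatrix},\qquad \mathsf G_1=\begin{bmatrix}1&\bar\alpha\\\alpha&g\end{bmatrix},\quad \mathsf G_2=\begin{bmatrix}g&\alpha\\\bar\alpha&1\end{bmatrix}.$$
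For $\omega=(\omega^1,\omega^2)$, Parseval's identity shows that $\omega^\top G_i\omega$ is the mean of $\hat\omega^*\mathsf G_i\hat\omega$ over $\mathbb T$.

**Lemma 3.**

1. *$G_1\approx_\delta G_2$. Moreover, if $\alpha(\mathbb T)\subset(1-s)\mathcal E_\delta$ with $0\le s<1$, then $e^\delta\mathsf G_i-\mathsf G_{3-i}\succeq(s\sinh\delta)I$ on $\mathbb T$.*
2. *Consider a game with scalar inputs, and variables $\omega_k=u_k+Dx_k$ for some matrix $D$. Suppose every trajectory with $x_0=0$ costs player $i$ exactly $\omega^\top G_i\omega$. Then the game is regular and has coupling angle at least $\theta$. Along the equilibrium trajectory from any state at time 1, player $i$'s cost, as a function of $\omega_1,\dots,\omega_N$, is stationary in $\omega^i_1,\dots,\omega^i_N$.*

*Proof.* 1) The diagonal entries of $e^\delta\mathsf G_i-\mathsf G_{3-i}$ are $\sinh\delta$ and $e^\delta\sinh\delta$. Its off-diagonal entries have modulus
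$$|e^\delta\alpha-\bar\alpha|=e^{\delta/2}\sinh\delta\,\Big(\frac{(\operatorname{Re}\alpha)^2}{\cosh^2(\delta/2)}+\frac{(\operatorname{Im}\alpha)^2}{\sinh^2(\delta/2)}\Big)^{1/2}.$$
This is at most $1-s$ times the geometric mean of the diagonal entries, which proves the inequality. The case $s=0$ gives $G_1\approx_\delta G_2$.

2) We show by backward induction that $K_k$ is uniquely determined, and equals $-D$ on the states reachable at time $k$ from $x_0=0$. From such a state, any $u_k$ followed by equilibrium play gives $\omega_l=0$ for $l>k$. The derivative of $\omega^\top G_i\omega$ in $u_k^i$ is then $2(\omega_k^i+a_0\omega_k^{3-i})$. So the coefficient matrix of $K_k$ in (5) is the invertible matrix $\left[\begin{smallmatrix}1&a_0\\a_0&1\end{smallmatrix}\right]$, and the solution has $\omega_k=0$.

It follows that $t_k(a)$ has $\omega_k=a$ and all other $\omega_l=0$. Stationarity is therefore (8).

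For the angle, note that $b^\top H_k^*b$ is the minimum of $\omega^\top G_1\omega$ over sequences that vanish before time $k$ and have $\omega_k=b$. The identity $|\cos\Theta|^2+|\sin\Theta|^2=\cosh(2\operatorname{Im}\Theta)$ gives $g-|\alpha|^2\ge|1-\alpha^2|$. Hence
$$\hat\omega^*\mathsf G_1\hat\omega\ge g\,|\hat\omega^2+\alpha\hat\omega^1/g|^2+|(1-\alpha^2)(\hat\omega^1)^2|/g .$$
Divide $\hat\omega$ by $z^k$ and apply the mean value inequality to both terms. This gives the lower bound below, and zero continuation gives the upper bound:
$$\begin{bmatrix}1/g&a_0\\a_0&g\end{bmatrix}\preceq H_k^*\preceq\begin{bmatrix}1&a_0\\a_0&g\end{bmatrix}.$$
Thus $H_k^*$ has off-diagonal entry $a_0=\cos\theta$, and the product of its diagonal entries is at least 1. ∎

In our examples, the asymmetric game is solved by the following lemma.

**Lemma 4.** *If $C_1=0$ and $\mu=0$, a linear equilibrium exists. In every linear equilibrium, $u^1=0$ and $u^2$ minimizes $J^2$ subject to $u^1=0$.*

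*Proof.* Here $F_k=0$. A strategy (3) of player 1 therefore gives $\hat x^1=0$ and $u^1=0$, whatever player 2 does. This proves the second claim.

For existence, take $K_k^1=0$, and let $K_k^2=L_k$ be player 2's optimal LQG gain. A deviation of player 1 depends only on $v^1$. It adds an independent term to the centered state and input sequences, so it cannot lower $J^1$. ∎

### D. Exponential divergence for a fixed stable plant

**Theorem 2.** *Let $\theta\in(0,\pi/2]$ and $\sigma>0$. There are $C,\delta_0>0$ such that, for each $0<\delta\le\delta_0$, some $\delta$-aligned game has the following properties.*

1. *Its data do not depend on $N$. The inputs are scalar, $A$ is Schur stable, $n\le C/\delta$, $C_1=0$ and $\mu=0$.*
2. *For every $N\ge1$, it is regular and has coupling angle at least $\theta$.*
3. *Its linear equilibria have $J^1,J^2=O(N)$ as $N\to\infty$. For every $N\ge1$, they satisfy*
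$$\frac{\hat J^1}{J^1}\ge\frac{\gamma^4e^{\gamma N}}{N+2},\qquad\gamma=e^{-(\pi\theta+\sigma)/\delta}.\tag{10}$$

*Proof.* See Appendix B.

**Remark 3.** Both players are harmed, since their costs agree within a factor $e^\delta$. In these games, each player offsets the inputs that it expects from the other later. A zero of $1-\alpha$ inside the unit disc makes these offsets grow backward in time. Alignment keeps $\operatorname{Im}\alpha$ of order $\delta$, but $\operatorname{Re}\alpha$ can still drift from $\cos\theta$ to 1 very close to the circle.

### E. The sharp threshold

**Theorem 3.** *Fix $\theta\in(0,\pi/2]$ and $\tau>0$. Let $\delta\to0$ and $\delta\ln N\to\tau$.*

1. *If $\tau<\pi\theta$, then*
$$\rho(\delta,\theta,N)=1+\frac{(1+o(1))\,\delta^2}{\sin^2(\theta-\tau/\pi)}.$$
2. *If $\tau>\pi\theta$, then*
$$\rho(\delta,\theta,N)\ge\exp\Big(\exp\frac{\tau-\pi\theta-o(1)}{\delta}\Big).$$

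*Proof.* See Appendix C.

Our examples have an uncontrollable mode and an uninformative sensor. For any fixed horizon, both features can be removed.

**Proposition 1.** *Fix $N$ and a regular $\delta$-aligned game with $C_1=0$ and $\mu=0$. It is a limit of regular $\delta$-aligned games in which $Q_i,\Sigma_0,Q_w\succ0$, both pairs $(A,B_i)$ are controllable, and both pairs $(A,C_i)$ are observable. These games have linear equilibria whose costs converge to those of Lemma 4. For $\theta<\pi/2$, Theorem 3 remains true when Problem 1 is restricted to games with these properties.*

*Proof.* See Appendix D.

The perturbation depends on $N$. We do not claim that a single controllable plant exhibits the divergence of Theorem 2.

## IV. Numerical Example

The numbers in this section are evaluations of closed formulas, with $\theta=\pi/2$.

For $\delta=0.05$ and $N\le10^6$, Theorem 1 gives $\chi<0.42$ and $\hat J^1\le1.0031\,J^*$ in every dimension. A disagreement of about 5% in the weights thus lets full sharing raise player 1's cost by at most 0.31%.

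A large $\delta$ makes the divergence visible in a small plant. Take $e^\delta=9$ and $\alpha(z)=5z/4$. The ellipse $\mathcal E_\delta$ has semi-axes $5/3$ and $4/3$. Steps 2 and 3 of Appendix B apply with $n=5$, $\eta=1/128$, $\beta=r=4/5$ and $\lambda=2/\sqrt5$.

Start from $\xi_1=1$, with the other states zero. Under asymmetric information, $u_1^2=-\lambda/160$. Under symmetric information, (15) multiplies this input by $\sum_{j<N}(5/4)^{j/2}$:

| Horizon $N$ | 1 | 10 | 50 | 100 |
|---|---|---|---|---|
| Amplification of $u_1^2$ | 1 | 17.4 | $2.23\times10^3$ | $5.94\times10^5$ |

## V. Conclusion

For nearly aligned costs and a fixed coupling angle $\theta$, full sharing is almost harmless while $\delta\ln N$ stays a fixed distance below $\pi\theta$. Beyond that threshold, the loss in the feedback equilibrium can be arbitrarily large. The critical state dimension has order $1/\delta$. Its exact constant, and the behavior at $\delta\ln N\to\pi\theta$, remain open.

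## Appendix

### A. Proof of Theorem 1

Let $\Lambda$ be the factor in (9). By hypothesis, $\Lambda\le(1-\delta/2)^{-1}\le e^\delta$. We prove by backward induction that (5) is uniquely solvable and that $P_k^1\preceq\Lambda P_k^*$. Then (6) gives (9). The inequality holds at $N+1$. Assume the claim at all times after $k$.

*Step 1: single stages.* For $j>k$, the matrices $P_j^1$ and $P_j^2$ are costs of the same feedback, so $P_j^1\approx_\delta P_j^2$. Hence, for $j\ge k$,
$$H_j^*\preceq H_j^1\preceq e^\delta H_j^*,\qquad e^{-\delta}H_j^*\preceq H_j^2\preceq e^{2\delta}H_j^*.$$
In particular, $\pm(H_j^i-H_j^*)\preceq(e^{2\delta}-1)H_j^*$. Definition 1 now gives, for $a\in\mathcal U_1$, $b\in\mathcal U_2$ and $i=1,2$,
$$|a^\top H_j^ib|\le c\,(a^\top H_j^1a)^{1/2}(b^\top H_j^2b)^{1/2}.\tag{11}$$
At $a+b$, the coefficient matrix of $K_k$ in (5) has quadratic form $a^\top H_k^1(a+b)+b^\top H_k^2(a+b)$. This is positive definite because $c<1$. So $K_k$ is uniquely determined.

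*Step 2: geometry.* On trajectories with $x_k=0$, both cost forms are positive definite. Extend them to Hermitian forms. In a suitable basis,
$$\langle p,q\rangle_1=\sum_me^{-s_m}\bar p_mq_m,\qquad\langle p,q\rangle_2=\sum_me^{s_m}\bar p_mq_m,\qquad|s_m|\le\delta/2 .$$
If $\|p\|_1=\|q\|_2=1$, then $\sum_m|\bar p_mq_m|\le1$. Also, $\frac12(e^{-s}w+e^s\bar w)\in|w|\,\mathcal E_\delta$ for $|s|\le\delta/2$. Therefore
$$\tfrac12\big(\langle p,q\rangle_1+\langle q,p\rangle_2\big)\in\mathcal E_\delta,\qquad|\langle p,q\rangle_1-\langle p,q\rangle_2|\le2\sinh\tfrac\delta2.\tag{12}$$

Put $\mathcal T_j^i=t_j(\mathcal U_i)$ and $\mathcal T^i=\sum_{j\ge k}\mathcal T_j^i$. Every trajectory with $x_k=0$ equals $\sum_jt_j(u_j-K_jx_j)$, so it lies in $\mathcal T^1+\mathcal T^2$. By (8),
$$\langle\mathcal T_j^i,\ \mathcal T_l^1+\mathcal T_l^2\rangle_i=0\qquad(l<j).\tag{13}$$
We claim that
$$|\langle p,q\rangle_1|\le\chi\|p\|_1\|q\|_1\qquad(p\in\mathcal T^1,\ q\in\mathcal T^2).\tag{14}$$
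Since $\|q\|_2\le e^{\delta/2}\|q\|_1$, it suffices to prove $|\langle p,q\rangle_1|\le e^{-\delta/2}\chi$ for real $p,q$ with $\|p\|_1=\|q\|_2=1$.

*Step 3: the horizon bound.* Suppose $\varphi_N>0$; otherwise the minimum defining $\chi$ is its second entry. Write $p=\sum_jp^{(j)}$ and $q=\sum_jq^{(j)}$ with $p^{(j)}\in\mathcal T_j^1$ and $q^{(j)}\in\mathcal T_j^2$.

For $z\in\mathbb T$, put $p(z)=\sum_jz^jp^{(j)}$ and $q(z)=\sum_jz^jq^{(j)}$. By (13), $\|p(z)\|_1=\|q(z)\|_2=1$, and
$$\begin{aligned}f(z)&=\tfrac12\big(\langle p(z),q(z)\rangle_1+\langle q(z),p(z)\rangle_2\big)\\&=\tfrac12\sum_{l\ge j}z^{l-j}\big(\langle p^{(j)},q^{(l)}\rangle_1+\langle q^{(j)},p^{(l)}\rangle_2\big).\end{aligned}$$
This is a real polynomial of degree at most $N$. By (7) and (11), $|f(0)|\le c$. By (12), $f(\mathbb T)\subset\mathcal E_\delta$. Lemma 1 and (12) give
$$|\langle p,q\rangle_1|\le|f(1)|+\sinh\tfrac\delta2\le\cos\varphi_N+2\sinh\tfrac\delta2 .$$

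*Step 4: the dimension bound.* Choose a $\langle\cdot,\cdot\rangle_i$-orthonormal basis of each $\mathcal T_j^i$. By (13), these combine into an orthonormal basis of $\mathcal T^i$. Let $Y^1,Y^2$ be the matrices of the two forms on $\mathcal T^1\times\mathcal T^2$.

By (13), $Y^1$ is block upper triangular and $Y^2$ is block lower triangular. Each corner $[Y^1_{jl}]_{j\le m<l}$ is therefore a corner of $Y^1-Y^2$, and has norm at most $2\sinh(\delta/2)$ by (12). Its rank is at most $n$, because deviations made up to time $m$ affect later costs only through $x_{m+1}$.

The diagonal blocks of $Y^1$ have norm at most $c$. Lemma 2 gives $\|Y^1\|\le c+4\pi n\sinh(\delta/2)$. This proves (14).

*Step 5: costs.* Let $\zeta$ and $\zeta^*$ be the equilibrium and centralized trajectories from the same state at time $k$. Write $\zeta-\zeta^*=p+q$ with $p\in\mathcal T^1$ and $q\in\mathcal T^2$.

Optimality gives $\langle\zeta^*,p+q\rangle_1=0$, and (8) gives $\langle p,\zeta\rangle_1=\langle q,\zeta\rangle_2=0$. Hence
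$$\|p+q\|_1^2=\langle q,\zeta\rangle_1-\frac{\langle q,\zeta\rangle_2}{\cosh\delta}\le\tanh\delta\,\|q\|_1\|\zeta\|_1,$$
where the inequality uses alignment. By (14), $(1-\chi^2)\|q\|_1^2\le\|p+q\|_1^2$. Therefore
$$\|\zeta\|_1^2-\|\zeta^*\|_1^2=\|p+q\|_1^2\le\frac{\delta^2}{1-\chi^2}\|\zeta\|_1^2 .$$
This is $P_k^1\preceq\Lambda P_k^*$. ∎

### B. Proof of Theorem 2

*Step 1: a rational function of low degree.* Fix $h\in(0,1)$ with $\theta(\pi+h)/(1-h)^2<\pi\theta+\sigma$. Fix an odd positive integer $m$ with $1-25/m^2\ge(1-h)^2$. For $\delta\le1$, put
$$b=\frac{(1-h)^2\delta}{\pi+h},\quad M=\Big\lceil\frac{\theta/b+3}{h}\Big\rceil,\quad s_j=e^{-jh},\quad\psi_0=m\sin\frac{\pi/2-\theta}{m},$$
$$\psi(z)=\psi_0+bh\sum_{j=1}^M\Big(\frac{s_j}{s+s_j}-\frac{s_j}{1+s_j}\Big),\qquad s=\frac{1-z}{1+z}.$$
The poles of $\psi$ lie outside the closed disc. On that disc, each summand has modulus at most 1, so $|\psi|\le\pi+4b<5$.

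On $\mathbb T$ we have $s=\mathrm iy$ with $y$ real. Comparing a unimodal sum with its integral gives
$$|\operatorname{Im}\psi|\le\frac{bh}2\sum_{j\in\mathbb Z}\operatorname{sech}(jh+\ln|y|)\le\frac{b(\pi+h)}2=\frac{(1-h)^2\delta}2 .$$
At $s=s_M$,
$$\psi-\psi_0\ge bh\sum_{j=1}^M(1-s_M/s_j-s_j)\ge b(hM-3)\ge\theta .$$

Let $T(w)=m\arcsin(w/m)$. It satisfies $|T'|\le1/(1-h)$ for $|w|\le5$. On $[-5,5]$ it is real, with $T'\ge1$. Set $\alpha=\sin T(\psi)$. Since $m$ is odd, $\alpha$ is a real polynomial of degree $m$ in $\psi$. It is thus rational of degree at most $\ell=mM=O(1/\delta)$, and
$$\alpha(0)=\cos\theta,\qquad\alpha(\mathbb T)\subset\mathcal E_{(1-h)\delta}.$$

As $z$ increases from 0 to $(1-s_M)/(1+s_M)$, the value $T(\psi(z))$ moves from $\pi/2-\theta$ to at least $\pi/2$. So $\alpha(r)=1$ for some $r\in(0,1)$ with
$$1-r\ge s_M\ge e^{-\theta/b-4}\ge\gamma,$$
where the last inequality holds for small $\delta$. Put $\eta=\delta^3$. Comparing semi-axes shows that $\alpha(\mathbb T)\subset(1-8\eta)\mathcal E_\delta$ for small $\delta$.

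*Step 2: the plant and weights.* Let $d(z)=\sum_{j\le\ell}d_jz^j$ be the denominator of $\alpha$, with $d_0=1$. By Lemma 3, the trigonometric matrix polynomials
$$|d|^2\big(e^\delta(\mathsf G_i-2\eta I)-(\mathsf G_{3-i}-2\eta I)\big),\qquad i=1,2,$$
are positive definite on $\mathbb T$. Their degree is at most $\ell$. The matrix Fejér–Riesz theorem [16] states that any such polynomial factors as $\Omega_i^*\Omega_i$ on $\mathbb T$, with $\Omega_i(z)=\sum_{j=0}^\ell\Omega_{ij}z^j$.

Put $\lambda=\sqrt r$ and $\beta=\tanh(\delta/2)$. Define $(A,B)$ by
$$x_k=(f_{k-1},\dots,f_{k-1-\ell},\xi_k),\qquad\sum_{j=0}^\ell d_jf_{k-j}=u_k,\qquad\xi_{k+1}=\lambda\xi_k,$$
with $f_k\in\mathbb R^2$ and $\xi_k\in\mathbb R$. Then $A$ is Schur stable and $n=2\ell+3$.

The vector $\bar u=\sum_jd_jf_{k-1-j}$ is a linear function of $x_k$, and equals the previous input along a trajectory. Define real symmetric matrices $W_i\succeq0$ by $x_k^\top W_ix_k=|\sum_j\Omega_{ij}f_{k-1-j}|^2$. Set
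$$x^\top Q_ix=\frac{x^\top(e^\delta W_i+W_{3-i})x}{e^{2\delta}-1}+\eta\big(|\bar u|^2+\xi^2+2(-1)^i\beta\,\bar u^i\xi\big),$$
$$\Gamma_i=\eta I,\qquad P_{N+1}^i=\bar P^i=\sum_{j\ge0}(A^j)^\top Q_iA^j .$$
Both summands of $Q_i$ are positive semidefinite and $\delta$-aligned, the second because $(1+\beta)/(1-\beta)=e^\delta$. So the game is $\delta$-aligned.

The terminal weight is the cost of continuing forever with zero input. By Parseval's identity, a trajectory with $x_0=0$ therefore costs
$$u^\top(G_i-2\eta I)u+2\eta|u|^2=u^\top G_iu .$$
Lemma 3 with $D=0$ gives property 2.

*Step 3: growth.* Let $e_\xi$ be the state with $\xi=1$ and all other entries zero. From $x_1=e_\xi$, with the convention $u_0=0$, player $i$'s cost is
$$u^\top G_iu+2(-1)^i\eta\beta\sum_{k=1}^N\lambda^ku_k^i+\frac{\eta}{1-r}.$$
By Lemma 3, the equilibrium inputs satisfy
$$u_k^i+\sum_{l=k}^Na_{l-k}u_l^{3-i}=(-1)^{i+1}\eta\beta\lambda^k,\qquad1\le k\le N.\tag{15}$$
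Put $\Delta=u^1-u^2$. Subtract the two equations, multiply by $r^{-k}$, and sum over $k$. Since $\sum_ja_jr^j=1$,
$$\sum_{l=1}^N\Delta_l\sum_{j\ge0}a_{l+j}r^j=2\eta\beta\sum_{k=1}^N(\lambda/r)^k\ge2\eta\beta\,r^{-N/2}.$$
The left side is at most $2|\Delta|/(1-r)$, because $(\sum_ja_j^2)^{1/2}\le\max_{\mathbb T}|\alpha|\le2$. Hence
$$e_\xi^\top P_1^1e_\xi\ge\eta|u|^2\ge\tfrac\eta2|\Delta|^2\ge\tfrac12\eta^3\beta^2(1-r)^2r^{-N}.$$

*Step 4: the stochastic costs.* Take $\mu=0$, $C_1=0$, $C_2=I$, $Q_{v^i}=I$ and $\Sigma_0=Q_w=\operatorname{diag}(\varepsilon I,1)$. Since $e_\xi^\top\bar P^2e_\xi=\eta/(1-r)$, we can choose $\varepsilon>0$ so that $\operatorname{Tr}(\bar P^2Q_w)\le2\eta/(1-r)$.

With zero inputs, player 2 pays $(N+2)\operatorname{Tr}(\bar P^2Q_w)$. By Lemma 4, every linear equilibrium has
$$J^1\le e^\delta J^2\le\frac{2e^\delta\eta(N+2)}{1-r}.$$
Next, $\operatorname{Cov}\nu_0=A\Sigma_0(\Sigma_0+I)^{-1}\Sigma_0A^\top\succeq\frac r2e_\xi e_\xi^\top$. By (6) and Step 3,
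$$\frac{\hat J^1}{J^1}\ge\frac{\eta^2\beta^2(1-r)^3r^{1-N}}{8e^\delta(N+2)}\ge\frac{\eta^2\beta^2}{8e^{1+\delta}}\cdot\frac{\gamma^3e^{\gamma N}}{N+2}.$$
The first factor has order $\delta^8$, so it exceeds $\gamma$ for small $\delta$. This proves (10). ∎

### C. Proof of Theorem 3

For part 2, apply (10) with $0<\sigma<\tau-\pi\theta$. It gives
$$\ln\rho\ge e^{(\tau-\pi\theta-\sigma+o(1))/\delta}-O(1/\delta),$$
and $\sigma$ is arbitrary.

In part 1, Theorem 1 gives $\chi\le\cos(\theta-\tau/\pi)+o(1)$, uniformly in $n$. This proves the upper bound. We now construct matching games.

*Step 1: the function $\alpha$.* Fix $h\in(0,1)$, and put
$$\delta'=(1-h)\delta,\qquad r=1-N^{h-1},\qquad\varphi=\theta-(1-h)^2\tau/\pi\in(0,\pi/2),$$
$$\alpha(z)=\cos\Big(\theta-\frac{\delta'}\pi\ln\frac{1+rz}{1-rz}\Big).$$
For $|z|<1/r$, this function takes values in $\mathcal E_{\delta'}$. Form $X,G_1,G_2$ as in Section III-C with $\delta'$ in place of $\delta$, so that $g=\cosh\delta'$.

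Both $\alpha(1)$ and $\max_{\mathbb T}|\alpha|$ tend to $\cos\varphi$. Thus $\|X\|\le\cos\varphi+o(1)$, and the $G_i$ are uniformly bounded and uniformly positive definite.

Let $\mathbf e=N^{-1/2}(0,1,\dots,1)$. On $\mathbb T$,
$$|\hat{\mathbf e}(z)|^2\le\frac4{N|1-z|^2},\qquad|\alpha(z)-\alpha(1)|\le\min\Big\{4,\frac{2|1-z|}{1-r}\Big\},$$
where the second bound uses Cauchy's estimate. The mean of $|\alpha-\alpha(1)|^2|\hat{\mathbf e}|^2$ is therefore $O(N^{-h})$. Since $\tau>0$,
$$|X\mathbf e-\alpha(1)\mathbf e|+|X^\top\mathbf e-\alpha(1)\mathbf e|=O(N^{-h/2})=O(\delta^2).\tag{16}$$

*Step 2: the cost forms.* With $q=(0,\mathbf e)$, define
$$\Psi_1=\xi^2+\omega^\top G_1\omega,\qquad\Psi_2=\xi^2+\omega^\top G_2\omega+2\delta'\xi\,q^\top G_1\omega .$$
By (16), $|(G_2-G_1)q|=O(\delta^2)$.

Use $\Psi_1$ as an inner product on pairs $(\xi,\omega)$. Split the space into the span of $(1,0)$ and $(0,q)$, and its orthogonal complement. The form $\Psi_2-\Psi_1$ has norm $\delta'+O(\delta^2)$ on the first part. By Lemma 3, its norm on the second is at most $e^{\delta'}-1$. Its cross block has norm $O(\delta^2)$. Hence, for small $\delta$,
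$$e^{-\delta}\Psi_1\prec\Psi_2\prec e^\delta\Psi_1 .$$

*Step 3: the game.* Let $x_k=(\xi,u_{k-1},\dots,u_{k-1-N})$, with $x_0=(\xi,0)$, $\xi$ standard Gaussian, and $Q_w=0$. Set
$$\omega_k^1=u_k^1-u_{k-1}^2/\cos\varphi,\qquad\omega_k^2=u_k^2 .$$
Take $Q_i=0$, $\Gamma_i=\eta I$, and terminal forms $\Psi_i-\eta|u|^2$. For small $\eta>0$, these forms are positive definite and $\delta$-aligned. Then $J^i=\mathbb E\Psi_i$. By Lemma 3, the game is regular and has coupling angle at least $\theta$.

Take $C_1=0$, and let $y_k^2$ measure $\xi$ with noise variance tending to zero while $\delta$ and $N$ stay fixed. The control gains do not depend on this variance. Under both information structures, the costs therefore converge to those of the trajectory with $u_0=0$ and $\xi=1$. It suffices to compare these two trajectories.

*Step 4: comparison.* Under symmetric information, Lemma 3 gives, on the indices $1,\dots,N$,
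$$\omega^1+X\omega^2=0,\qquad\omega^2+X\omega^1=-\delta'g\,\mathbf e .$$
By (16) and the bound on $\|X\|$,
$$\omega=\frac{\delta'}{\sin^2\varphi}\big(\cos\varphi\,\mathbf e,\ -\mathbf e\big)+o(\delta),\qquad\Psi_1=1+\frac{\delta'^2}{\sin^2\varphi}+o(\delta^2).$$

Under asymmetric information, $u^1=0$ by Lemma 4. So $\omega^1=-Z\omega^2/\cos\varphi$, where $Z$ is the one-step delay matrix. Since $|Z^\top\mathbf e-\mathbf e|\to0$,
$$q^\top G_1\omega=\big(g\mathbf e-Z^\top X\mathbf e/\cos\varphi\big)^\top\omega^2=o(1)\,|\omega| .$$
Player 2's optimum has $\Psi_2\le1$, which forces $|\omega|=o(\delta)$. Thus $\Psi_1=1+o(\delta^2)$.

It follows that $\liminf(\rho-1)/\delta^2\ge(1-h)^2/\sin^2\varphi$. Letting $h\to0$ finishes the proof. ∎

### D. Proof of Proposition 1

First treat $F=(F_k)$ in (3) as a parameter, and write $K_k$ for the stacked gain $(K_k^1;K_k^2)$.

Player 2 faces a fully observed linear-quadratic problem with state $(\hat x^1,\hat x^2)$. Let $\Pi_k\succeq0$ be its closed-loop cost matrix, with blocks $\Pi_k^{jl}$.

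The errors $x-\hat x^1$ and $\hat x^2-\hat x^1$ do not depend on $u^1$. When (4) holds, their values at time $k$ are independent of $\mathcal F_k^1$. Player 1 then faces a linear-quadratic problem with state $\hat x^1$. Let $V_k$ be its cost matrix for the feedback $K_k$.

So (3) is a linear equilibrium if (4) holds and
$$\begin{aligned}
S_1K_k^1+B_1^\top V_{k+1}(A+BK_k)&=0,\\
R_2K_k^2+B_2^\top(\Pi_{k+1}^{21}+\Pi_{k+1}^{22})(A+BK_k)&=0,\\
R_2L_k+B_2^\top\big(\Pi_{k+1}^{21}F_kC_1+\Pi_{k+1}^{22}(A+B_2L_k)\big)&=0.
\end{aligned}\tag{17}$$
For given $F$, this is a backward recursion, and its last equation is always uniquely solvable. When $C_1=0$, the determinants of the linear systems for the $K_k$ are rational functions of $B$. They are nonzero at $B=0$, and hence for generic $B$.

Now perturb the game. Add a small multiple of $I$ to $Q_1,Q_2,\Sigma_0,Q_w$, which preserves alignment. Perturb $A$ to have distinct eigenvalues, and perturb $B$ and $C_2$ generically. Then the determinants above are nonzero, both $(A,B_i)$ are controllable, and $(A,C_2)$ is observable. Regularity persists under small perturbations. Finally, put $C_1=t\bar C$, where $(A,\bar C)$ is observable.

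For small $t$, the solution of (17) exists and is continuous in $(F,t)$ on the set $\max_k\|F_k\|\le1$. From its gains $L_k$, compute new estimator gains forward in time by (4). These depend continuously on $F$ and are uniformly $O(t)$. Brouwer's theorem gives a fixed point, which is a linear equilibrium.

As $t\to0$, its gains converge to those of a linear equilibrium with $C_1=0$. The limiting costs are given by Lemma 4, and they depend continuously on the remaining data. This proves the convergence claim.

The quantities $\hat J^1$ and $H_k^*$ are also continuous in the data. For $\theta<\pi/2$, construct the examples of Theorem 3 with an angle $\theta'$ slightly larger than $\theta$, perturb them as above, and let $\theta'\downarrow\theta$. The lower bounds persist, and the upper bound holds on any subclass. ∎
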